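# Instance-Optimal En-Route Caching When Popularities Are Known and Arrival Times Are Not

Claude

*Autonomous unpublished manuscript*

**Abstract.** Non-preemptive caching lets a network promise a provider that a stored content will stay for its whole lifetime. Competitive analyses of such schemes reveal each content only when it arrives, although providers can often announce their catalog beforehand. We ask what is lost when the nodes know every popularity and lifetime, and which contents are certain to appear, but not when. Contents have unit size, and caching decisions are made at release and are final. For single-source trees with demand proportional to popularity, we define an explicit quantity $\Psi$ and show that, on every tree and every catalog, the best competitive ratio for traffic savings lies between $\Psi/64$ and $24U\Psi$. Here $U$ measures the spread of lifetimes among contents of similar value, and $U=1$ for equal lifetimes. The upper bound is achieved by fixed reservations and one integer in the packet header. On uniform trees with equal lifetimes and all contents certain to appear, Zipf popularity has a phase transition at exponent 1. We also treat arbitrary networks and demands, with large caches, equal lifetimes and all contents certain to appear. There the worst-case ratio is $(1+o(1))\ln N$, where $N$ is the catalog size divided by the smallest cache size.

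## I. Introduction

Much of the traffic in a network consists of repeated transfers of the same contents. En-route caching removes part of it by keeping copies at nodes between the users and the source. If providers pay for this service, they expect a stored copy to remain in place. A node that stores one content may therefore have to refuse a better one later.

Gharaibeh, Khreishah, Khalil and Wu [1] formulate this as an online problem and propose Cost-Reward Caching (CRC), which uses an exponential cost function as in [2]. They give an $\Omega(\log n)$ lower bound for $n$ nodes. They also give a matching upper bound when savings lie in a bounded range and each path either has one cache or makes one common decision.

Their motivating example shows that knowing the popularities is not enough, because the order of arrival matters. Their nodes even compute the expected demand for every content before the first request. However, CRC never consults the entries for contents that have not arrived, and the lower bound works by withholding the most valuable contents. This leaves a question open: *if the nodes know what will come, how much does it cost not to know when?*

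Several lines of work come close to this question. Placement with known demand and no arrival times is studied in [3], [4]. The work in [5], [6] finds optimal competitive ratios for non-reusable inventory with a known set of prices. Closest to us, the authors of [7], [8] are given upper and lower bounds on the number of items of each value, and find the best ratio for each such forecast. Their resource is used only once, so exact counts leave nothing to decide. Cache space is reused, and we show that exact counts can then leave a logarithmic gap.

Reusable capacity without a catalog is studied in [9]–[11]. For large capacities, the best bound known to us is $\ln(\delta T)$ plus doubly logarithmic terms [11]. Here $T$ is the ratio of durations and $\delta$ is the ratio of reward rates of jobs that arrive close in time. This is tight to leading order in the worst case, but it grows without limit with the skew of the popularities.

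We make the following contributions, all for unit-size contents and final decisions at release.

**(1)** For every single-source tree with proportional demand and every catalog, we determine the optimal ratio up to a factor $O(U)$. This is an absolute constant when contents of similar value have similar lifetimes. No bound on popularities or cache sizes is needed.

**(2)** The upper bound is attained by Rank Reservation (RR), in which a node does not even look at its load. The lower bound holds for all centralized randomized algorithms.

**(3)** For arbitrary networks and demands, with equal lifetimes, all contents certain to appear and capacities at least $(\ln N+4)^2$, we give a deterministic $(\ln N+5)$-competitive algorithm. We also prove a lower bound of $\ln N-O(\ln\ln N)$. Neither bound depends on the number of nodes or the range of popularities.

**(4)** For equal lifetimes, we evaluate the optimal ratio for a single cache, and for Zipf catalogs on uniform trees and a family of stars.

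Section II gives the model and defines $\Psi$. Section III presents RR, and Section IV analyzes it. Section V extends the study to arbitrary networks. Section VI treats specific topologies, and Section VII concludes.

## II. Settings and Definitions

### A. Settings

The network is a tree rooted at the source. Every other node $i$ is $b_i$ hops from the source, has an integer capacity $D_i\ge0$, and has a user population of weight $w_i\ge0$. Let $Path(u)$ be the set of nodes from $u$ to the source, the source excluded. We discard nodes with no users in their subtree and assume that some cache remains.

A request is served by the first copy on its path. Copies at a set $S$ of nodes therefore save
$$f(S)=\sum_u w_u\max\{b_i: i\in S\cap Path(u)\}$$
hops per unit of popularity, where $\max\emptyset=0$.

There are $m$ contents $\beta_1,\dots,\beta_m$ of unit size. Content $\beta_j$ has a popularity $\pi_j>0$ and a lifetime of $T_j$ slots. Its *value* is $v_j=\pi_jT_j$. It is released at most once, at a slot $t_j$, and is *active* during $[t_j,t_j+T_j)$. While it is active, node $u$ generates $\pi_jw_u$ requests per slot in expectation. This proportional demand is the one used in [1] to initialize the expectations.

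On its release, $\beta_j$ is delivered to the users and passes through every node. The algorithm then chooses the set $S_j$ of nodes that keep it while it is active, and saves $v_jf(S_j)$. As in the lower-bound construction of [1], this choice is final, and contents released in the same slot are handled one at a time. Node $i$ may never hold more than $D_i$ contents.

The *catalog* lists all pairs $(\pi_j,T_j)$ and marks some contents as *confirmed*. An oblivious adversary must release every confirmed content and may release the others. It chooses all release times.

### B. Definitions

An online algorithm knows the network and the catalog. It is $\rho$-competitive if $P_{off}\le\rho\,\mathbb E[P_{on}]$ on every permitted input. Here $P_{on}$ is its total savings, and $P_{off}$ is the optimal savings with the input known in advance. Let $\rho^*$ be the infimum of such $\rho$ over all randomized algorithms.

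*Network weights.* Band $\ell\ge0$ consists of the nodes with $2^\ell\le b_i<2^{\ell+1}$. Let $c(u,\ell)$ be the total capacity of the band-$\ell$ nodes on $Path(u)$. Define
$$a_r=\sum_{u,\ell:\ c(u,\ell)\ge r}w_u2^\ell,\qquad g(r)=a_1+\dots+a_r .$$
The sequence $a_r$ is nonincreasing, so $g$ is concave, with $g(0)=0$.

For a vector $x\ge0$, let $x_{(r)}$ be its $r$-th largest entry and $\mathrm{top}_c(x)$ the sum of its $c$ largest entries. Missing entries count as zero. Put
$$\|x\|=\sum_r a_rx_{(r)}=\sum_{u,\ell}w_u2^\ell\,\mathrm{top}_{c(u,\ell)}(x)=\int_0^\infty g\big(|\{e:x_e>y\}|\big)\,dy. \tag{1}$$

*Classes.* Class $k$ consists of the contents with $2^k\le v_j<2^{k+1}$. We consider only the $K$ nonempty classes. Class $k$ has $n_k$ contents, of which $n_k'$ are confirmed, and it has *mass* $M_k=2^kn_k$. We give it *positions* $(k,1),\dots,(k,n_k)$.

For a vector $x$ indexed by positions, $x^k$ denotes its class-$k$ part. Let $z_{k,s}=2^k$ for $s\le n_k'$ and $z_{k,s}=0$ otherwise, and put $A=\|z\|$. Our main quantity is
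$$\Psi=\sup\left\{\frac{\sum_k\|x^k\|}{\max(\|x\|,A)}\ :\ x\ge0,\ x\ne0,\ \sum_s x_{k,s}\le M_k\text{ for all }k\right\}. \tag{2}$$
In words, we redistribute the mass within each class. We then compare the savings when each class has the network to itself with the savings when the classes share it. The term $A$ represents the savings that the confirmed contents guarantee. Always $1\le\Psi\le K$.

For example, take one unit cache and one content of each value $1,2,\dots,2^{K-1}$. If nothing is confirmed, then $\Psi=K$, which is the mechanism of the lower bound in [1]. If everything is confirmed, then $\Psi<2$. If instead there are $2^{K-1-k}$ contents of value $2^k$ for each $k$, then $\Psi=K$ even with everything confirmed.

*Lifetimes.* Let $U$ be the least integer such that each class splits into at most $U$ *groups*, with the lifetimes in a group within a factor of 2. Then $U=1$ if all lifetimes are equal, and more generally if a longer-lived content is never less popular. The bounded-savings assumption of [1] makes $\pi_j/T_j$ vary by at most a constant factor $F$. Under it, $U\le\lceil\frac12\log_2 2F\rceil$.

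## III. Algorithm

### A. RR Algorithm

Let $o_i$ be the total capacity of the proper ancestors of $i$ that lie in the same band as $i$. Node $i$ *serves rank* $r$ if $o_i<r\le o_i+D_i$. Let $P_r$ be the set of nodes that serve rank $r$.

For example, take a path of three unit caches, numbered by depth, with one user at the bottom. Then $a_1=3$, $a_2=2$, $P_1=\{1,2\}$ and $P_2=\{3\}$.

A *plan* is a bijection $\sigma$ from the positions to the ranks $1,\dots,m$ such that $\sigma(k,s)$ increases with $s$ in each class. Lemma 2 below supplies a distribution over plans.

**Algorithm 1: Rank Reservation**

1. Before any release, draw a plan $\sigma$. In each class, select one of $U$ groups uniformly at random, adding empty groups if needed.
2. When a content outside the selected groups is released, do not cache it.
3. When a content in the selected group of class $k$ is released, give it the position $(k,s)$ with the least $s$ not held by an active content.
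4. Cache it at the nodes of $P_{\sigma(k,s)}$.

The random choice of a group is the classify-and-randomly-select method of [12]. It is vacuous when $U=1$.

### B. Practical Issues

The source runs steps 1–3 and writes the rank into the packet header. A node compares it with $o_i$ and $o_i+D_i$, and one top-down pass computes all the offsets. Nodes do not exchange loads or demand estimates.

The distribution over plans depends on the catalog only through the counts $n_k$ and $n_k'$. Popularities are therefore needed only at the resolution of a class.

## IV. Performance Analysis

We first relate the norm (1) to traffic savings and prove the lower bound. We then show that RR respects the capacities and bound its ratio.

**Lemma 1.**

(a) For every rank $r$, $f(P_r)\ge a_r/2$.

(b) If each node $i$ belongs to at most $D_i$ of the sets $S_e$, then $\sum_e x_ef(S_e)\le2\|x\|$ for every $x\ge0$.

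*Proof.* (a) The band-$\ell$ nodes of $Path(u)$ serve exactly the ranks $1,\dots,c(u,\ell)$. Let $\ell$ be the deepest band with $c(u,\ell)\ge r$, if one exists. Then $u$ contributes at least $w_u2^\ell$ to $f(P_r)$ and at most $w_u2^{\ell+1}$ to $a_r$. If none exists, it contributes nothing to $a_r$.

(b) The contribution of $u$ to $f(S_e)$ is at most the sum of $w_u2^{\ell+1}$ over the bands $\ell$ in which $S_e$ meets $Path(u)$. At most $c(u,\ell)$ of the sets meet $Path(u)$ in band $\ell$. Now apply the second form of (1). ∎

Thus the best placement of simultaneously active contents with value vector $x$ saves between $\|x\|/2$ and $2\|x\|$. For the lower estimate, give rank $r$ to the $r$-th most valuable content. Lemma 1 reduces the tree to a matching problem with product weights, of the kind studied with free disposal in [13]. Comparing vectors through their top-$c$ sums follows [14].

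**Proposition 1.** For every tree and catalog, $\rho^*\ge\Psi/64$.

*Proof.* Fix $x$ as in (2), sorted in nonincreasing order within each class. Put $q_{k,s}=2^{-k}x_{k,s}/m$, so that $\sum_sq_{k,s}\le n_k/m\le1$.

We construct a random input with rounds $\tau=1,\dots,m$ and one final round. Consecutive rounds are $\max_jT_j$ slots apart, so each starts with empty caches.

At the start of round $\tau$, fill position $(k,s)$ with the $s$-th unreleased content of class $k$, if there is one. List the filled positions by nonincreasing $q_{k,s}$. Draw $\xi_\tau$ uniformly from $[0,1)$, independently of everything else. In one slot and in list order, release the contents whose positions have $q_{k,s}>\xi_\tau$. The final round releases all remaining confirmed contents, so the input is permitted.

*Online savings.* Fix a deterministic algorithm and the history before round $\tau$. The round releases a random prefix of a fixed list. Let $S_e$ be the set that the algorithm would choose for position $e$ if the whole list were released. It makes the same choice whenever $e$ is released, and the sets $S_e$ together respect the capacities. By Lemma 1(b), its expected savings in the round are at most
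$$\sum_{e=(k,s)}q_e\,2^{k+1}f(S_e)=\frac2m\sum_ex_ef(S_e)\le\frac4m\|x\|.$$
In the final round it saves at most $2\|2z\|=4A$. Hence
$$\mathbb E[P_{on}]\le8\max(\|x\|,A). \tag{3}$$

*Offline savings.* Let $B_{k\tau}=|\{s:q_{k,s}>\xi_\tau\}|$. Then
$$\mathbb E[B_{k\tau}]\le\frac{n_k}{m},\qquad 2^k\,\mathbb E[g(B_{k\tau})]=2^k\sum_sa_sq_{k,s}=\frac{\|x^k\|}{m}.$$
Let $Z_{k\tau}$ count the class-$k$ contents released before round $\tau$. It is independent of $B_{k\tau}$, and its mean is at most $(\tau-1)n_k/m$. Since $B_{k\tau}\le n_k$, the number of class-$k$ contents released in the round is
$$B'_{k\tau}=\min(B_{k\tau},\,n_k-Z_{k\tau})\ge B_{k\tau}\,(1-Z_{k\tau}/n_k).$$
Concavity gives $g(B'_{k\tau})\ge(1-Z_{k\tau}/n_k)\,g(B_{k\tau})$. Therefore
$$\sum_\tau2^k\,\mathbb E[g(B'_{k\tau})]\ge\frac{\|x^k\|}{m}\sum_{\tau=1}^m\Big(1-\frac{\tau-1}m\Big)\ge\frac{\|x^k\|}2 .$$

For $y\in[2^{k-1},2^k)$, at least $B'_{k\tau}$ values in round $\tau$ exceed $y$. By the integral form of (1), the value vector of the round has norm at least $\sum_k2^{k-1}g(B'_{k\tau})$. The offline algorithm saves at least half of this norm. Summing over the rounds,
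$$\mathbb E[P_{off}]\ge\frac18\sum_k\|x^k\|. \tag{4}$$

Bound (3) extends to randomized algorithms by averaging over their random choices. Dividing (4) by (3) and taking the supremum over $x$ proves the claim. ∎

**Proposition 2.** RR never exceeds a capacity.

*Proof.* Class $k$ has as many positions as contents, so step 3 always finds a free position. Active contents hold distinct positions and hence distinct ranks. Node $i$ serves only $D_i$ ranks. ∎

For the upper bound, let $Y$ be the polytope of vectors that satisfy, for every class $k$,
$$x_{k,1}\ge\dots\ge x_{k,n_k}\ge0,\qquad\sum_sx_{k,s}\le M_k,\qquad\sum_{s\le r}x_{k,s}\ge r2^k\ \text{ for }r\le n_k'.$$
On $Y$, the function $\Lambda(x)=\sum_k\|x^k\|=\sum_{k,s}a_sx_{k,s}$ is linear. Write $\langle\sigma,x\rangle=\sum_{k,s}a_{\sigma(k,s)}x_{k,s}$. The next lemma shows that one random plan is good for all of $Y$.

**Lemma 2.** There is a distribution over plans, computable in polynomial time, such that $\mathbb E\langle\sigma,x\rangle\ge\Lambda(x)/\Psi$ for all $x\in Y$.

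*Proof.* Let $x\in Y$. Within each class, every prefix sum of $x$ is at least the corresponding prefix sum of $z$. Hence $\mathrm{top}_c(x)\ge\mathrm{top}_c(z)$ for all $c$, and $\|x\|\ge A$. By (2), $\Lambda(x)\le\Psi\|x\|$.

For a doubly stochastic matrix $Q$ indexed by positions and ranks, put $H(Q,x)=\sum_{e,r}Q_{e,r}a_rx_e$. Then $\max_QH(Q,x)=\|x\|\ge\Lambda(x)/\Psi$. The function $H(Q,x)-\Lambda(x)/\Psi$ is affine in each argument, and both domains are polytopes. By the minimax theorem, a single $Q$ makes it nonnegative on all of $Y$.

By the Birkhoff–von Neumann theorem, $Q$ is a mixture of bijections. Sorting the ranks within each class turns a bijection into a plan. This does not decrease $\langle\sigma,x\rangle$, because $a_r$ and $x_{k,s}$ are nonincreasing in $r$ and $s$.

To compute $Q$, maximize $\lambda$ subject to $\min_{x\in Y}[H(Q,x)-\lambda\Lambda(x)]\ge0$. Replacing the inner minimum by its dual gives a linear program of polynomial size, with optimum at least $1/\Psi$. The decomposition of $Q$ also takes polynomial time. ∎

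Now fix an input. For a group whose shortest lifetime is $T$, cut time into *blocks* $[\tau T,(\tau+1)T)$. A *cell* is the set of contents of one group released in one block. Define
$$x_{k,s}=2^k\cdot|\{\text{cells of class }k\text{ with at least }s\text{ contents}\}|. \tag{5}$$

**Lemma 3.** The vector (5) lies in $Y$, and $P_{off}\le4\Lambda(x)$.

*Proof.* The vector is nonincreasing within each class. Let $B$ range over the sizes of the cells of class $k$. Their sum lies between $n_k'$ and $n_k$. Hence $\sum_sx_{k,s}\le M_k$, and for $r\le n_k'$,
$$\sum_{s\le r}x_{k,s}=2^k\sum_B\min(r,B)\ge r2^k.$$

All contents of a cell are active at its last release. By Lemma 1(b), the offline algorithm saves at most $2\cdot2^{k+1}g(B)$ on a cell of size $B$. The terms $2^kg(B)$, summed over all cells, equal $\Lambda(x)$. ∎

**Lemma 4.** For a fixed plan $\sigma$ and the vector (5), RR saves at least $\langle\sigma,x\rangle/(6U)$ in expectation.

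*Proof.* Suppose that a given group of class $k$ is selected, and let $B_\tau$ be the size of its cell in block $\tau$. Let $y_\tau(s)$ count the contents of that cell that receive one of the first $s$ positions. Then
$$\min(s,B_\tau)\le y_{\tau-2}(s)+y_{\tau-1}(s)+y_\tau(s).$$
This is clear if the whole cell receives such positions. Otherwise, the first $s$ positions were all held at some release in block $\tau$. Lifetimes are at most $2T$, so their holders were released in blocks $\tau-2$ to $\tau$.

Put $\alpha_s=a_{\sigma(k,s)}$ and $\alpha_{n_k+1}=0$. Multiply the inequality by $\alpha_s-\alpha_{s+1}\ge0$ and sum over $s$ and $\tau$. This shows that the total $\alpha$-weight of the positions received is at least $\frac13\sum_\tau\sum_{s\le B_\tau}\alpha_s$.

By Lemma 1(a), a content in position $(k,s)$ saves at least $2^k\alpha_s/2$. Each group is selected with probability $1/U$. Summing over groups and classes gives the claim. ∎

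Lemmas 2–4 give $P_{off}\le4\Lambda(x)\le24U\Psi\,\mathbb E[P_{on}]$. Together with Proposition 1, this proves our main result.

**Theorem 1.** In the model of Section II, for every tree and every catalog,
$$\Psi/64\le\rho^*\le24U\Psi,$$
and RR achieves the upper bound. In particular, when $U=1$, RR is within an absolute constant factor of the best online algorithm for that tree and catalog.

For large caches, randomness is unnecessary.

**Corollary 1.** If $U=1$ and every nonzero capacity is at least $2K$, then RR with a single fixed plan is $48\Psi$-competitive.

*Proof.* Let $N_k^\sigma(c)$ count the class-$k$ positions of rank at most $c$. Let $\bar N_k(c)$ be its mean under the distribution of Lemma 2. For $x\in Y$, let $X_k(r)=\sum_{s\le r}x_{k,s}$, interpolated linearly. It is concave and nondecreasing, with $X_k(0)=0$, and
$$\langle\sigma,x\rangle=\sum_{u,\ell}w_u2^\ell\sum_kX_k\big(N_k^\sigma(c(u,\ell))\big).$$

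Give position $(k,s)$ as its key the least $c$ with $s\le\lceil\bar N_k(c)/2\rceil$, or $\infty$ if there is none. Ordering by key, and then by $s$, defines a plan $\sigma_0$. For $c\ge2K$, at most $c/2+K\le c$ positions have key at most $c$. Hence $N_k^{\sigma_0}(c)\ge\bar N_k(c)/2$.

Every nonzero $c(u,\ell)$ is at least $2K$. Concavity and Jensen's inequality now give $\langle\sigma_0,x\rangle\ge\frac12\mathbb E\langle\sigma,x\rangle$. Apply Lemmas 2–4. ∎

The factor $U$ cannot be dropped from Theorem 1, as a nested-interval construction in the style of [15] shows. Take one unit cache and confirmed contents of equal value with lifetimes $4^m,\dots,4^1$, so that $\Psi=1$ and $U=m$. Release them in this order. A fair coin decides whether each release comes one slot after the previous release or at the previous expiry.

In the first case, the previous content overlaps all later ones. Each online acceptance is therefore the last with probability at least $1/2$, so at most 2 contents are accepted in expectation. The offline algorithm accepts at least $m/2$ in expectation. Hence $\rho^*\ge U/4$.

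## V. Extension to Arbitrary Networks

We now let each content have its own savings function $f_j$ on sets of caching nodes. It is monotone and submodular, satisfies $f_j(\emptyset)=0$, and is listed in the catalog. This covers arbitrary sources and demands, under both en-route and closest-copy routing. Any caching node may store a content at its release.

In this section all lifetimes equal $T$ and all contents are confirmed. Let $N=m/\min_iD_i\ge1$, with the minimum taken over caching nodes. Write $f_j(i\mid S)=f_j(S\cup\{i\})-f_j(S)$.

### A. Pre-Booking

Each node books a few places for its best contents before any release. This bounds the marginal savings of all its other contents from above. It also pays for ignoring those whose marginal savings are very small. The remaining range is handled by protection levels in the manner of [5], and the greedy accounting follows [16].

Put $L=\ln N+3$ and $h_i=\lfloor D_i/L\rfloor$.

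**Algorithm 2: Pre-Booking**

1. Start with all $S_j$ empty and visit the nodes in any order. Node $i$ books places for the $h_i$ contents with the largest $f_j(i\mid S_j)$, or for all contents if $m\le h_i$, and joins their sets $S_j$. Let $A_i$ be the sum of these marginals, and put $\theta_i=A_i/(h_iN)$.
2. Node $i$ opens $h_i$ further places with threshold $\theta_i$. It also opens one place with threshold $\theta_i(1+1/h_i)^r$ for each integer $r\ge0$ with $(1+1/h_i)^r\le N$.
3. When $\beta_j$ is released, its booked places are used. Every other node, in any order, computes $\mu_{ij}=f_j(i\mid S_j)$. If it has a free unbooked place with threshold at most $\mu_{ij}$, it stores $\beta_j$ there and joins $S_j$.

**Theorem 2.** In the setting of this section, if every caching node has $D_i\ge(\ln N+4)^2$, then Pre-Booking respects the capacities and is $(\ln N+5)$-competitive.

*Proof.* The assumption gives $h_i\ge L$, and so $D_i/h_i\le L+1$. Since $\ln(1+1/h_i)\ge1/(h_i+1)$, node $i$ uses at most
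$$2h_i+1+(h_i+1)\ln N\le h_iL\le D_i$$
places.

Let $B_i$ be the sum of the marginals accepted by node $i$ in step 3. Every content is released, so the marginals telescope to $P_{on}=\sum_i(A_i+B_i)$. If $O_j$ is the offline set for $\beta_j$, submodularity gives
$$P_{off}\le P_{on}+\sum_i\ \sum_{j:\ i\in O_j\setminus S_j}\mu_{ij}. \tag{6}$$

Fix $i$. By step 1 and submodularity, each $\mu_{ij}$ in (6) is at most $A_i/h_i=N\theta_i$. We may therefore assume that $\theta_i>0$. The terms with $\mu_{ij}<\theta_i$ sum to at most $m\theta_i\le(D_i/h_i)A_i$.

For any other term, let $r$ be largest with $\theta_i(1+1/h_i)^r\le\mu_{ij}$. Node $i$ refused $\beta_j$, so all its places with threshold at most $\mu_{ij}$ were occupied. These thresholds sum to
$$h_i\theta_i+\theta_i\sum_{p=0}^r(1+1/h_i)^p=h_i\theta_i(1+1/h_i)^{r+1}>h_i\mu_{ij}.$$
Each occupant has a marginal at least its threshold. We can thus pay for $\mu_{ij}$ by charging each occupant a $1/h_i$ fraction of its marginal.

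The contents released during one occupant's lifetime are all active at a common time. The offline algorithm stores at most $D_i$ of them at node $i$, so each occupant is charged at most $D_i$ times. These terms therefore sum to at most $(D_i/h_i)B_i$. Substituting in (6) gives $P_{off}\le(L+2)P_{on}$. ∎

### B. Tightness

**Proposition 3.** For one cache of any capacity $D$ and every large integer $N$, some catalog of $ND$ confirmed contents with equal lifetimes has $\rho^*\ge\ln N-3\ln\ln N-O(1)$.

*Proof.* Normalize so that caching a content saves its value. Put $\delta=1/\ln N$, $R=\lfloor\delta N/6\rfloor$ and $V_k=(1+\delta)^k$. Let $J$ be largest with $V_J\le\delta^2R$.

For $0\le k\le J$, level $k$ has $\lfloor2R/V_k\rfloor+1\le3R/V_k$ batches, each of $D$ contents of value $V_k$. There are at most $6R/\delta\le N$ batches in all. Pad the catalog with contents of value 1.

Use $R$ well-separated rounds. In each, draw $\xi$ uniformly from $(0,1]$ and call the levels with $V_k\le1/\xi$. Release one batch of each called level in increasing order, skipping exhausted levels. A final round releases all remaining contents.

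Level $k$ is called with probability $1/V_k$. By the prefix argument of Proposition 1, an online algorithm saves at most $D$ per round in expectation. Including the final round, it saves at most $RD+V_JD\le(1+\delta^2)RD$.

The number of calls to level $k$ before a given round has mean and variance at most $R/V_k$. By Chebyshev's inequality, the level is exhausted with probability at most $V_k/R$. These probabilities sum to at most $2\delta$.

If no level is exhausted, the best batch of the round has expected value per content
$$1+\sum_{k=1}^J\frac{V_k-V_{k-1}}{V_k}=1+\frac{J\delta}{1+\delta}\ge\frac{\ln V_J}{1+\delta}.$$
Hence $\rho^*\ge(1-O(\delta))\ln V_J$. Finally, $\ln V_J=\ln N-3\ln\ln N-O(1)$. ∎

## VI. Results on Specific Topologies

We return to the model of Section II and take equal lifetimes, so that $\rho^*=\Theta(\Psi)$.

### A. A Single Cache

**Corollary 2.** For one cache of capacity $D$, scaled so that $\|x\|=\mathrm{top}_D(x)$, we have $\Phi\le\Psi\le\Phi+1$, where
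$$\Phi=\sum_k\min\Big\{1,\ \frac{n_k}D,\ \frac{M_k}A\Big\}.$$
The last term in the minimum is omitted if $A=0$.

*Proof.* Given $x$, put $Z=\max(\|x\|,A)$. Fewer than $D$ entries exceed $Z/D$, so these entries sum to at most $Z$. The other entries of class $k$ contribute at most $\min\{Z,n_kZ/D,M_k\}$ to $\|x^k\|$. Dividing by $Z\ge A$ gives the upper bound.

For the lower bound, let $Z=A$ if $A>0$ and $Z=\min_kM_k$ otherwise. Give class $k$ exactly $\min(n_k,D)$ equal nonzero entries with sum $\min\{Z,n_kZ/D,M_k\}$. Every entry is at most $Z/D$, so $\|x\|\le Z$, while $\sum_k\|x^k\|=Z\Phi$. ∎

### B. Uniform Trees with Zipf Popularity

Call a tree *uniform* if all users are at depth $h$ and every node other than the source has capacity $D$. Let $C=hD$ be the capacity along a path.

**Corollary 3.** On a uniform tree, let $\pi_j=j^{-\alpha}$ for a fixed $\alpha>0$, and let $m\ge2C$. Then $\rho^*$ has the following order, with constants depending only on $\alpha$.

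| | $\alpha<1$ | $\alpha=1$ | $\alpha>1$ |
|---|---|---|---|
| Nothing confirmed | $\log(m/C)$ | $\log(m/C)$ | $\log(m/C)$ |
| Everything confirmed | $\log(m/C)$ | $\log m/\log2C$ | $1$ |

*Proof.* Let $W=\sum_uw_u$. One of the last two bands contains at least $h/3$ of the depths $1,\dots,h$, and that band has $2^\ell\ge h/3$. By (1),
$$\tfrac19Wh\,\mathrm{top}_C(x)\le\|x\|\le2Wh\,\mathrm{top}_C(x).$$
Thus $\rho^*=\Theta(1+\Phi)$, with $\Phi$ computed for one cache of capacity $C$.

Divide all values by the common lifetime. A class that begins at index $j$ has $n_k=\Theta(j)$ and $M_k=\Theta(j^{1-\alpha})$, except that the last class may be smaller. The starting indices therefore grow geometrically. Classes that begin before $C$ contribute $O(1)$ to $\Phi$, through the term $n_k/C$.

The number of remaining classes, plus one, is $\Theta(\log(m/C))$. If nothing is confirmed, each of them except possibly the last contributes $\Theta(1)$. If everything is confirmed, then $A=\Theta(\sum_{j\le C}j^{-\alpha})$. The contribution of such a class is then $\Theta(1)$ for $\alpha<1$, $\Theta(1/\log2C)$ for $\alpha=1$, and $O(j^{1-\alpha})$ for $\alpha>1$. Summing gives the table. ∎

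The web traces in [17] have exponents below 1. In that range, confirming the entire catalog improves the optimal ratio by at most a constant factor. Above 1, it removes the logarithm.

### C. Unequal Cache Sizes

Unequal caches produce intermediate orders of growth.

**Corollary 4.** Fix $\alpha,\gamma\in(0,1)$. Take a star centered at the source, with leaves $i=0,\dots,\lceil\log_2m\rceil$, where $D_i=2^i$ and $w_i=2^{-(1-\gamma)i}$. For $m$ confirmed contents with $\pi_j=j^{-\alpha}$, we have $\rho^*=\Theta((\log m)^{1-\gamma})$.

*Proof.* Here $g(r)=\sum_iw_i\min(r,2^i)=\Theta(r^\gamma)$ for $1\le r\le m$, and $K=O(\log m)$. For counts $B_k$ with sum at most $m$, Hölder's inequality gives $\sum_kg(B_k)=O(K^{1-\gamma})\,g(\sum_kB_k)$. The integral form of (1) then yields $\Psi=O(K^{1-\gamma})$.

For the lower bound, again divide the values by the common lifetime. Since $a_r\le g(r)/r$, we have $A=O(m^{\max(\gamma-\alpha,0)}\log m)$. This exponent is less than $1-\alpha$. So for large $m$, there are $K'=\Omega(\log m)$ classes with $M_k\ge A$. Putting a single entry $A$ in each of them gives $\Psi\ge K'a_1/g(K')=\Omega((\log m)^{1-\gamma})$. ∎

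## VII. Conclusion

We have measured the cost of knowing what will be requested but not when. On single-source trees with proportional demand, and with similar lifetimes among contents of similar value, this cost is the quantity $\Psi$ up to an absolute constant. Fixed reservations achieve it. On arbitrary networks with large caches, equal lifetimes and a fully confirmed catalog, its worst case is $(1+o(1))\ln N$.

We have not optimized the constants in Theorem 1. A constant-factor characterization for every catalog remains open when $U$ is large or there are several sources. Our lower bounds also rely on decisions being made at release, and do not cover nodes that may admit a content later in its lifetime.
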